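\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\e{\varepsilon}
\def\o{\omega}
\def\O{\Omega}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\Hs{{\cal H}}
\def\K{{\cal K}}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}
\def\erfc{{\rm erfc\,}}
\title{On optimal causal smoothing filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The trade-off between accuracy on low frequencies and damping of high
frequencies is studied for causal filters in continuous time. For every
even bounded tolerance mask that does not decrease on the pass band,
does not increase beyond it, and satisfies the Paley--Wiener condition,
the least weighted deviation from the ideal low-pass filter is found up
to absolute constant factors. When a curvature parameter $\lambda$ of
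the mask is large, it is found with relative error at most
$100/\lambda$, and an explicit filter attains this value. For a fixed
bound on the gain, the best rate of approximation of the identity is
found, with the sharp constant, for every unboundedly growing
attenuation compatible with causality, as the stop band recedes to
infinity.
\end{abstract}

\section{Introduction}
This paper is about causal linear time-invariant filters that smooth a
continuous time process. Such a filter should have a frequency response
close to $1$ on low frequencies and very small on high frequencies. The
Paley--Wiener theorem \cite{PW} says which gains are compatible with
causality. It does not say how close to $1$ the response can be once
the damping has been prescribed.

Dokuchaev \cite{D11} proved that the filters $e^{-a(s+b)^q}$, $q<1$,
can approximate the identity, have almost exponential damping, and can
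approximate the gain $e^{-\mu|\o|}$ of a non-causal filter. He pointed
out that the first and the last of these properties are obtained along
different sequences of filters, and he raised the question of combining
them. Filters for discrete time were given in \cite{D14,D23}. In
\cite{D11}, optimality refers only to the order of decay of the gain.

The other close line of work is on bounded extremal problems in Hardy
spaces, which goes back to Krein and Nudel'man \cite{KN}; see
\cite{BLS} for an account. For the uniform norm, Baratchart, Leblond
and Partington \cite{BLP} reduced these problems to Nehari's problem.
This represents the optimal error through the norm of a Hankel operator,
which remains to be evaluated. Quantitative results are available for
quadratic criteria \cite{BGLP,MSW}, for extrapolation to a point
\cite{GH}, and for unweighted approximation of the indicator of an arc
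\cite{CGRT}. We are not aware of an earlier evaluation for a general
class of tolerances.

We give one in Theorem \ref{T1}, for all bounded even tolerance masks
that satisfy the Paley--Wiener condition and are monotone on each side
of the band edge. The answer is within absolute factors for every such
mask and is asymptotically exact for masks with a large curvature
parameter. For the damping $e^{-\mu|\o|^q}$ of \cite{D11}, it gives an
asymptotic equivalent of the least amplification needed for a given
accuracy. Theorem \ref{T2} treats a fixed bound $N$ on the gain and an
arbitrary damping profile, when the pass band and the stop band are far
apart. For $N=1$, which includes all the filters of \cite{D11}, the best
error is asymptotically proportional to the Paley--Wiener integral $T$
of the profile. For every $N>1$ it is exponentially small in $1/T$, and
we find the constant in the exponent. The optimal filters also have all
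the properties listed in the main theorem of \cite{D11}
(Corollary \ref{C2}).

\section{Problem setting}
Let $\C^+=\{s:\Re s>0\}$, and let $\Hs^2$, $\Hs^\infty$ be the Hardy
spaces on $\C^+$. By a {\em causal filter} we mean a transfer function
$H\in\Hs^\infty$ with $H(\bar s)=\overline{H(s)}$. Its frequency
response $H(i\o)$ is the non-tangential limit, and relations involving
it are understood almost everywhere. If $H(i\cdot)\in L_2(\R)$, then the
filter is the convolution with a real function from $L_2(\R)$ vanishing
for $t<0$. We write $A\sim B$ if $A/B\to1$.

The main theorem of \cite{D11} provides a family of causal filters with
the following properties.
\begin{itemize}
\item[(a)] Along some sequence, $H(i\o)\to1$ uniformly on bounded
intervals, and the outputs converge in $L_2(\R)$ to the input, for every
input from $L_2(\R)$.
\item[(b)] Each filter has $\rho>0$ such that
$\int e^{|\o|^\rho}|H(i\o)|^nd\o<\infty$ for all $n\ge1$.
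\item[(c)] For each $\delta>1$, some filter has
$\int_{|\o|>\O}|\log|H(i\o)||^\delta(1+\o^2)^{-1}d\o=\infty$ for all
$\O>0$.
\item[(d)] For each $\mu>0$, the gains $|H(i\o)|$ approximate
$e^{-\mu|\o|}$ in $L_2(\R)$ arbitrarily well.
\end{itemize}
We ask for the best accuracy in (a) when the damping is prescribed.
There are two natural ways to pose this question.

{\em Problem A: prescribed tolerances.} Let $\O>0$, and let $D$ be the
indicator of $[-\O,\O]$. A {\em mask} is an even bounded function
$W:\R\to(0,\infty)$ that is non-decreasing on $(0,\O)$, non-increasing
on $(\O,\infty)$, and such that
$\int|\log W(\o)|(1+\o^2)^{-1}d\o<\infty$. No continuity is assumed.
Find
\[
\gamma(W)=\inf_H\left\|\frac{H(i\cdot)-D}{W}\right\|_{L_\infty(\R)},
\]
where $H$ runs over all causal filters. The specification
$|H(i\o)-D(\o)|\le W(\o)$ can be met if $\gamma(W)<1$ and cannot be met
if $\gamma(W)>1$.

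{\em Problem B: prescribed damping and peak gain.} Let $N\ge1$ and
$0<\O<\Delta$. Let $w\ge0$ be a measurable function on $[\Delta,\infty)$
such that
\begin{equation}\label{T}
T=\frac2\pi\int_\Delta^\infty\frac{w(\o)}{\o^2}\,d\o\in(0,\infty).
\end{equation}
A causal filter is {\em admissible} if $|H(i\o)|\le N$ for all $\o$ and
$|H(i\o)|\le e^{-w(|\o|)}$ for $|\o|\ge\Delta$. Find
\[
E_N=\inf\bigl\{\|H(i\cdot)-1\|_{L_\infty(-\O,\O)}:\ H\hbox{ is admissible}\bigr\}.
\]
If $T=\infty$, then $H=0$ is the only admissible filter, by the
Paley--Wiener theorem.

We will use three classical results.
\begin{itemize}
\item[(F1)] If $H\in\Hs^\infty$, then $\log|H|$ does not exceed the
Poisson integral of its boundary values \cite{Du}.
\item[(F2)] {\em Koebe's growth theorem} \cite{Du2}. If $f$ is univalent
in the unit disc, $f(0)=0$ and $f'(0)=1$, then
$|u|(1+|u|)^{-2}\le|f(u)|\le|u|(1-|u|)^{-2}$.
\item[(F3)] {\em Sarason's theorem} \cite{Sa}. Let $\theta$ be inner, let
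$\K=\Hs^2\ominus\theta\Hs^2$, and let $M_g$ be the multiplication by $g$
in $\Hs^2$. If a bounded operator $A$ on $\K$ commutes with $M_g^*|_\K$
for all $g\in\Hs^\infty$, then $A=M_G^*|_\K$ for some $G\in\Hs^\infty$
with $\|G\|_\infty=\|A\|$.
\end{itemize}

\section{A family of error-function smoothing filters}
For a mask $W$, set
\begin{equation}\label{phi}
\phi(s)=\frac2\pi\int_0^\infty\frac{s}{s^2+\o^2}\log\frac1{W(\o)}\,d\o,
\quad s\in\C^+,\qquad m=\inf_{r>0}\phi(r).
\end{equation}
Then $\Re\phi$ is the Poisson integral of $\log(1/W)$. Thus
$e^{-\phi}$ is the minimum-phase filter with gain $W$, and $m$ is
finite.

The substitution $s=\O\tan(\pi z/2)$ maps the strip
$S=\{z=x+iy:0<x<1\}$ conformally onto $\C^+$. The edge $x=0$ goes to the
pass band, with $|\o|=\O\tanh(\pi|y|/2)$. The edge $x=1$ goes to the
remaining frequencies, with $|\o|=\O\coth(\pi|y|/2)$. We put
$\psi(z)=\phi(s)$; other functions of $s$ keep their names when regarded
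as functions of $z$.

\begin{lemma}\label{L1}
{\rm(i)} $\Re\psi(x+iy)$ is even in $y$ and non-increasing in $|y|$, and
$\psi$ is convex on $(0,1)$.

{\rm(ii)} Suppose that $\phi$ is not monotone on $(0,\infty)$. Then it
has exactly one critical point $\sigma$ there, $\phi(\sigma)=m$, and
$\phi''(\sigma)>0$. Moreover, $\phi-m=\zeta^2$, where $\zeta$ is
univalent in $\C^+$, and is real and increasing on $(0,\infty)$.
\end{lemma}
{\em Proof.} Let $v_0(y)$, $v_1(y)$ be the values of $\log(1/W)$ on the
two edges of $S$. By the definition of a mask, they are even,
non-increasing in $|y|$, and bounded below. Conformal invariance of the
Poisson integral gives
\[
\Re\psi(x+i\cdot)={\cal P}_x*v_0+{\cal P}_{1-x}*v_1,\qquad
{\cal P}_x(y)=\frac{\sin\pi x}{2(\cosh\pi y-\cos\pi x)}.
\]
Non-negative even functions that are non-increasing in $|y|$ are
mixtures of indicators of centred intervals, so their convolutions are
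of the same type. After adding a constant to $v_0$ and $v_1$, this gives
the first claim. Hence $\Im\psi'=-\partial_y\Re\psi\ge0$ in
$S^+=S\cap\{y>0\}$, while $\Im\psi'=0$ on $(0,1)$. Either $\psi$ is
affine, or $\Im\psi'>0$ in $S^+$. In the second case, Hopf's lemma gives
$\psi''(x)=\partial_y\Im\psi'(x)>0$ on $(0,1)$. This proves (i).

In (ii) we are in the second case. So $\psi$ has a unique critical point
$x_0\in(0,1)$, which is a non-degenerate minimum on this interval. We
now use the argument of the Noshiro--Warschawski theorem \cite{Du2}.
Averaging $\psi'$ over a segment, we obtain
\[
\Im\frac{\psi(z_1)-\psi(z_2)}{z_1-z_2}>0,\qquad
z_1\in S^+,\quad z_2\in S^+\cup(0,1),\quad z_1\ne z_2.
\]
So $\psi$ is injective in $S^+$. Taking $z_2=x_0$, we also see that
$\psi-m$ takes no value from $[0,\infty)$ in $S^+$. By symmetry, the
double zero $x_0$ is the only zero of $\psi-m$ in $S$. Therefore
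$\psi-m$ has a holomorphic square root $\zeta$ with $\zeta'(x_0)>0$,
which is real and strictly increasing on $(0,1)$. In $S^+$ it is
injective and never real, so $\Im\zeta>0$ there. In the lower half of
$S$ it is injective with $\Im\zeta<0$. Hence $\zeta$ is univalent.
$\Box$

\medskip
We define the {\em curvature} of the mask as
$\lambda=\sigma^2\phi''(\sigma)$ in case (ii), and as $\lambda=0$ if
$\phi$ is monotone on $(0,\infty)$. For $\lambda>0$, let
\[
\beta(s)=\frac{s-\sigma}{s+\sigma},\qquad R=\sqrt{2\lambda},\qquad
\gamma_0=\frac{e^m}{\sqrt{8\pi\lambda}},
\]
and consider the transfer function
\begin{equation}\label{HW}
H_W=\frac12\erfc\zeta+\frac{e^{-\zeta^2}}{2\sqrt\pi}
\left(\frac1{R\beta}-\frac1\zeta\right).
\end{equation}
The shape of (\ref{HW}) is borrowed from uniform asymptotic expansions
of integrals with a pole near a saddle point \cite{Te}.

\begin{theorem}\label{T1}
{\rm(i)} For every mask with $\lambda>0$, $H_W$ is a causal filter, and
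\begin{equation}\label{sharp}
\left|\frac{|H_W(i\o)-D(\o)|}{\gamma_0W(\o)}-1\right|\le\frac{100}\lambda
\quad\hbox{for a.e. }\o,\qquad
\left|\frac{\gamma(W)}{\gamma_0}-1\right|\le\frac{100}\lambda.
\end{equation}

{\rm(ii)} There is an absolute constant $c>0$ such that, for every mask,
\begin{equation}\label{univ}
\frac{c\,e^m}{\sqrt{1+\lambda}}\le\gamma(W)\le\frac{4e^m}{\sqrt{1+\lambda}}.
\end{equation}
\end{theorem}
{\em Proof of Theorem \ref{T1}.} In Steps 1--4 we assume that
$\lambda>0$.

{\em Step 1: $H_W$ is a causal filter.} The map $\beta$ takes $\C^+$
onto the unit disc, and $d\zeta/d\beta=R$ at $\sigma$. By Lemma
\ref{L1} and (F2),
\begin{equation}\label{koebe}
\frac{R|\beta|}{(1+|\beta|)^2}\le|\zeta|\le\frac{R|\beta|}{(1-|\beta|)^2}.
\end{equation}
Next, we have
\[
\sqrt\pi\,e^{u^2}\erfc u=2\int_0^\infty g(t)e^{-2ut}dt,\qquad g(t)=e^{-t^2}.
\]
For $\Re u\ge0$, this is at most $\sqrt\pi$ in modulus. Integrate by
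parts three times, using $g'(0)=0$, $g''(0)=-2$ and
$\int_0^\infty|g'''|=2+8e^{-3/2}<4$. This shows that the same expression
differs from $1/u$ by at most $\frac32|u|^{-3}$. Let $\chi=1$ where
$\Re\zeta<0$, and $\chi=0$ elsewhere. Since $\erfc(-u)=2-\erfc u$, we
obtain
\begin{equation}\label{erfc}
\left|\tfrac12\erfc\zeta-\chi\right|\le\tfrac12|e^{-\zeta^2}|,\qquad
\left|2\sqrt\pi\,e^{\zeta^2}\left(\tfrac12\erfc\zeta-\chi\right)
-\frac1\zeta\right|\le\frac3{2|\zeta|^3}.
\end{equation}
The bracket in (\ref{HW}) has a removable singularity at $\sigma$, and
it is bounded by (\ref{koebe}). Also,
$|e^{-\zeta^2}|=e^m|e^{-\phi}|\le e^m\sup W$. Hence $H_W\in\Hs^\infty$.
It is real on $(0,\infty)$, so it is a causal filter.

{\em Step 2: comparison of $\chi$ and $D$.} Let $x_0\in(0,1)$ correspond
to $\sigma$. For $z=x+iy$ with $x\ne x_0$, put $\widetilde D(z)=1$ if
$x<x_0$ and $\widetilde D(z)=0$ if $x>x_0$. The boundary values of
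$\widetilde D$ are $D$, and $\chi=\widetilde D$ on the real interval.

Suppose that $\chi(z)\ne\widetilde D(z)$. Then $\Re\zeta$ vanishes at
some point $z'=x+iy'$ with $|y'|\le|y|$. Lemma \ref{L1}(i) and
(\ref{koebe}) give
\begin{equation}\label{mis}
\Re\zeta(z)^2\le\Re\zeta(z')^2=-|\zeta(z')|^2
\le-\frac{2\lambda\,t(x)^2}{(1+t(x))^4},
\end{equation}
where $t(x)$ is the infimum of $|\beta|$ on the line $\Re z=x$. The sets
$\{|\beta|\le t\}$, $t<1$, are compact in $S$. So $t(x)\to1$ as $x\to0$
or $x\to1$, and the right-hand side of (\ref{mis}) tends to
$-\lambda/8$.

{\em Step 3: the error of $H_W$.} Since
$2\sqrt\pi R=\sqrt{8\pi\lambda}$ and $e^{\zeta^2}=e^{\phi-m}$, we have
from (\ref{HW}) and (\ref{erfc}) that
\[
\left|\frac{(H_W-\widetilde D)e^\phi}{\gamma_0}-\frac1\beta\right|
\le\frac{3R}{2|\zeta|^3}
+\sqrt{8\pi\lambda}\,\bigl|(\chi-\widetilde D)e^{\zeta^2}\bigr|.
\]
Let $s\to i\o$ non-tangentially. By (\ref{koebe}),
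$\liminf|\zeta|\ge R/4$, so the upper limit of the first term on the
right is at most $48/\lambda$. By Step 2, the upper limit of the second
term is at most $\sqrt{8\pi\lambda}\,e^{-\lambda/8}\le47/\lambda$; here
we used that $\lambda^{3/2}e^{-\lambda/8}$ is largest at $\lambda=12$.
Hence
\begin{equation}\label{circ}
\bigl|(H_W-D)e^\phi\beta-\gamma_0\bigr|\le100\gamma_0/\lambda
\quad\hbox{a.e. on }i\R.
\end{equation}
On $i\R$ we have $|\beta|=1$ and $|e^\phi|=1/W$. This proves the first
inequality in (\ref{sharp}), and shows that
$\gamma(W)\le\gamma_0(1+100/\lambda)$.

{\em Step 4: no filter does better.} We use the classical principle that
an almost circular error is almost optimal (see, e.g., \cite{Tr}). Let
$H$ be a causal filter with $|H-D|\le\gamma_1W$ on $i\R$. Then
$|H_W-H|\le{\rm const}\cdot W$ on $i\R$. By (F1), the function
$Q=(H_W-H)e^\phi\beta$ belongs to $\Hs^\infty$. Further, (\ref{circ})
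gives $|Q-\gamma_0|\le\gamma_1+100\gamma_0/\lambda$ on $i\R$, and hence
in $\C^+$. Since $Q(\sigma)=0$, we obtain
$\gamma_1\ge\gamma_0(1-100/\lambda)$. Statement (i) is proved.

{\em Step 5: the upper bound in (\ref{univ}).} For $\lambda\ge6$, it
follows from (i). For $0<\lambda<6$, take $H=\frac12\erfc\zeta$. By
(\ref{mis}), $|\chi-\widetilde D|\le|e^{-\zeta^2}|$. Together with
(\ref{erfc}), this gives $\gamma(W)\le\frac32e^m$, and
$\frac32\sqrt7<4$.

Let $\lambda=0$. If $\phi$ is non-decreasing on $(0,\infty)$, then
$m=\phi(0+)=-\log W(0+)$, and the filter $H=0$ gives $\gamma(W)\le e^m$.
If $\phi$ is non-increasing, then $m=\phi(\infty)=-\log W(\infty)$, and
the filter $H=1$ gives the same bound.

{\em Step 6: the lower bound in (\ref{univ}).} We enlarge the mask so
that (i) becomes effective. Let $K=2000$. Since $\psi'$ is continuous
and non-decreasing on $(0,1)$, there is $\xi\in(0,1)$ such that
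\[
\psi'(\xi)=\frac K4\left(\frac1\xi-\frac1{1-\xi}\right).
\]
Put
\[
U(z)=K\left(\frac z{z+\xi}+\frac{1-z}{(1-z)+(1-\xi)}\right).
\]
This function is bounded in $S$. On each line $\Re z=x\in[0,1]$, its
real part is non-negative, even in $y$, and non-decreasing in $|y|$.
Therefore $W_1=We^{\Re U}$ is a mask, $W_1\ge W$, and the corresponding
function is $\psi_1=\psi-U$. We mark all quantities related to $W_1$ by
the index $1$. Direct calculation gives
\[
U(\xi)=K,\qquad\psi_1'(\xi)=0,\qquad
\psi_1''(\xi)\ge\frac K4\left(\frac1{\xi^2}+\frac1{(1-\xi)^2}\right).
\]
So $\xi$ corresponds to $\sigma_1$, and $m_1=\psi(\xi)-K\ge m-K$. Since
$s\,dz/ds=\pi^{-1}\sin\pi z$ and $\sin\pi\xi\ge2\min(\xi,1-\xi)$, we have
\[
\lambda_1=\pi^{-2}\sin^2(\pi\xi)\,\psi_1''(\xi)\ge K/\pi^2>200.
\]
By (i),
\begin{equation}\label{low}
\gamma(W)\ge\gamma(W_1)\ge\frac{e^{m-K}}{2\sqrt{8\pi\lambda_1}}.
\end{equation}
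It remains to bound $\lambda_1$ from above. There is $r>0$ such that
\[
|\beta_1(r)|\ge1/2,\qquad\phi(r)\le m+8\lambda+1.
\]
Indeed, if $\lambda=0$, we take $r$ near the end of $(0,\infty)$ at
which $\phi\to m$. If $\lambda>0$, we take $r=3\sigma$ when
$\sigma\ge\sigma_1$ and $r=\sigma/3$ otherwise; then $|\beta(r)|=1/2$,
and (\ref{koebe}) gives $\phi(r)-m\le8\lambda$. Applying (\ref{koebe})
to $W_1$ and using $\phi_1(r)\le\phi(r)$, we get
\[
\tfrac8{81}\lambda_1\le\phi_1(r)-m_1\le8\lambda+1+K.
\]
With (\ref{low}), this gives the lower bound in (\ref{univ}) and
finishes the proof. $\Box$

\medskip
Corollary 1 of \cite{D11} combines (a) with the bound
$|H(i\o)|\le e^{-\mu|\o|^q}$ by letting $\mu\to0$. Theorem \ref{T1}
allows us to keep $\mu$ fixed and to find the cost of doing so.

\begin{corollary}\label{C1}
Fix $q\in(0,1)$, $\mu>0$ and $\O>0$. Let $N(\e)$ be the infimum of all
$N$ for which some causal filter satisfies
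\[
|H(i\o)-1|\le\e\quad(|\o|\le\O),\qquad
|H(i\o)|\le Ne^{-\mu|\o|^q}\quad(\o\in\R).
\]
Then, as $\e\to0$,
\[
N(\e)\sim\frac{e^\ell}{\sqrt{8\pi q\ell}},\qquad
\ell=(1+q)\left(\frac\mu{\cos(q\pi/2)}\right)^{\frac1{1+q}}
\left(\frac{2\O}{\pi q}\log\frac1\e\right)^{\frac q{1+q}}.
\]
\end{corollary}
{\em Proof.} Let $a=\mu/\cos(q\pi/2)$, $L=\log(1/\e)$, and
$r_0=(2\O L/(\pi qa))^{1/(1+q)}$, so that $\ell=(1+q)ar_0^q$. Fix $t>0$
and put $N=te^\ell/\sqrt{8\pi q\ell}$. Let $W=\e$ for $|\o|\le\O$ and
$W=Ne^{-\mu|\o|^q}$ for $|\o|>\O$. As $N\to\infty$, for small $\e$ the
two requirements together are equivalent to $|H-D|\le W$. We have
\[
\phi(s)=-\log N+as^q+\frac2\pi\int_0^\O
\frac{s\,(L+\log N-\mu\o^q)}{s^2+\o^2}\,d\o.
\]
Here $\log N=O(r_0^q)$ and $L=O(r_0^{1+q})$. Hence, locally uniformly in
$u\in\C^+$,
\[
\phi(r_0u)=-\log N+ar_0^q\left(u^q+\frac qu\right)+O(r_0^{q-1}).
\]
By Cauchy's estimates, this relation can be differentiated. On
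$(0,\infty)$, the function $u^q+q/u$ has its minimum $1+q$ at $u=1$,
with second derivative $q(1+q)$. Therefore $\sigma\sim r_0$,
$m=\ell-\log N+o(1)$ and $\lambda\sim q\ell\to\infty$. By
(\ref{sharp}), $\gamma(W)\to1/t$. So, for small $\e$, the requirements
are met by $H_W$ if $t>1$, and cannot be met if $t<1$. $\Box$

\section{A family of smoothing filters with bounded gain}
The amplification in Corollary \ref{C1} grows without bound. We turn to
Problem B, where it is fixed. For $k>0$, let $\nu(k)$ be the norm of
the operator
\[
({\cal B}f)(t)=\int_0^1J_0(2\sqrt{tu})f(u)\,du
\]
from $L_2(0,1)$ to $L_2(0,k)$, where $J_0$ is the Bessel function. The
number $\nu(k)^2$ is the largest eigenvalue in Slepian's concentration
problem for the disc \cite{Sl}, with the parameter $2\sqrt k$. The next
lemma is a case of the well-known connection between Bezout equations
and angles between model spaces (see \cite{Ni}); we include the proof.

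\begin{lemma}\label{L2}
The function $\nu$ is a continuous increasing bijection of $(0,\infty)$
onto $(0,1)$. The least norm of a function $G\in\Hs^\infty$ such that
\begin{equation}\label{G}
G\in e^{-s}\Hs^\infty,\qquad1-G\in e^{-k/s}\Hs^\infty
\end{equation}
equals $(1-\nu(k)^2)^{-1/2}$. It is attained by a causal filter.
\end{lemma}
{\em Proof.} Identify $\Hs^2$ with $L_2(0,\infty)$ by the Laplace
transform. The map $F(s)\mapsto s^{-1}F(1/s)$ is a unitary involution of
$\Hs^2$. Since
\[
\int_0^\infty e^{-st}J_0(2\sqrt{tu})\,dt=s^{-1}e^{-u/s},
\]
it acts in $L_2(0,\infty)$ as the transform with the kernel
$J_0(2\sqrt{tu})$, which we also denote by $\cal B$.

For non-zero $f\in L_2(0,1)$, the function ${\cal B}f$ is entire and
has the norm $\|f\|$ in $L_2(0,\infty)$. So its norm in $L_2(0,k)$
increases strictly to $\|f\|$ as $k\to\infty$. The operator defining
$\nu(k)$ is Hilbert--Schmidt, so its norm is attained. It follows that
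$\nu$ is strictly increasing, $\nu<1$, and $\nu(\infty)=1$. Since
$|J_0|\le1$ on $\R$, we also have $0\le\nu(k')^2-\nu(k)^2\le k'-k$ for
$k'>k$, and $\nu(k)^2\le k$. This proves the first claim.

Let $\theta_1=e^{-s}$, $\theta_2=e^{-k/s}$, and
$\K_j=\Hs^2\ominus\theta_j\Hs^2$. Then $\K_1=L_2(0,1)$ and
$\K_2={\cal B}L_2(0,k)$. The cosine of the angle between these spaces is
$\nu(k)<1$. Hence $\K=\K_1+\K_2$ is a closed direct sum, and the
projection $\Pi$ of $\K$ onto $\K_2$ along $\K_1$ has the norm
$(1-\nu(k)^2)^{-1/2}$. As $\theta_1$ and $\theta_2$ are coprime,
$\K=\Hs^2\ominus\theta_1\theta_2\Hs^2$.

Conditions (\ref{G}) mean that $M_G^*\K_1=0$ and $M_{1-G}^*\K_2=0$, that
is, $M_G^*|_\K=\Pi$. So they imply $\|G\|_\infty\ge\|\Pi\|$. Both spaces
$\K_j$ are invariant under all $M_g^*$, so $\Pi$ commutes with all
$M_g^*|_\K$. By (F3), equality is attained for some $G$. Finally,
replace $G(s)$ by $(G(s)+\overline{G(\bar s)})/2$. $\Box$

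\medskip
For $N>1$, define $\kappa(N)>0$ by
\[
\nu(\kappa(N))^2=1-N^{-2},
\]
and let $G_N$ be an extremal filter from Lemma \ref{L2} for
$k=\kappa(N)$. In particular, $\|G_N\|_\infty=N$ and
$\kappa(N)\ge1-N^{-2}$. In the setting of Problem B, put
\[
P(s)=\frac2\pi\int_\Delta^\infty\frac{s\,(w(\o)+\log N)}{s^2+\o^2}\,d\o,
\qquad T_N=T+\frac{2\log N}{\pi\Delta},\qquad
d=\frac{\O^3}{\Delta^2-\O^2},
\]
and $V(s)=\O/\arctan(\O/s)$. We take the branches of the arctangent and
of the square root that are positive on $(0,\infty)$. Consider the
transfer functions
\begin{equation}\label{HN}
H_N(s)=\left\{\begin{array}{ll}
G_N\bigl(P(s)+T_N(V(s)-s+d)\bigr),&N>1,\\[4pt]
\exp\left(-P(s)-\frac T2\bigl(\sqrt{s^2+\O^2}-s\bigr)\right),&N=1.
\end{array}\right.
\end{equation}

\begin{theorem}\label{T2}
The filters (\ref{HN}) are admissible, and for $|\o|\le\O$
\begin{equation}\label{up}
|H_N(i\o)-1|\le\left\{\begin{array}{ll}
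(N+1)\exp\left(-\dfrac{\pi\kappa(N)}{2T_N(\O+\pi d)}\right),&N>1,\\[10pt]
T(\O/2+d),&N=1.
\end{array}\right.
\end{equation}
Let $N$ be fixed, and let $\O$, $\Delta$, $w$ vary in any way such that
$T\O\to0$ and $T\Delta\to\infty$. Then
\begin{equation}\label{rate}
\log\frac1{E_N}\sim\frac{\pi\kappa(N)}{2\O T}\quad(N>1),\qquad\quad
E_1\sim\frac{\O T}2,
\end{equation}
and the filters (\ref{HN}) attain these rates.
\end{theorem}
{\em Proof of Theorem \ref{T2}.} The function $\Re P\ge0$ is the Poisson
integral of the function equal to $w(|\o|)+\log N$ for $|\o|\ge\Delta$
and to zero elsewhere. By (F1), a causal filter is admissible if and
only if
\begin{equation}\label{adm}
|H(s)|\le Ne^{-\Re P(s)},\qquad s\in\C^+.
\end{equation}
Comparing $(s^2+\o^2)^{-1}$ with $\o^{-2}$, we find that
\begin{equation}\label{lin}
|P(s)-T_Ns|\le\frac{T_N|s|^3}{\Delta^2-|s|^2},\qquad|s|<\Delta.
\end{equation}
Recall also that $\frac2\pi\Re\arctan(\O/s)$ is the harmonic measure of
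$[-i\O,i\O]$ in $\C^+$.

{\em Step 1: the construction for $N>1$.} By (\ref{G}), for $p\in\C^+$,
\begin{equation}\label{Gb}
|G_N(p)|\le Ne^{-\Re p},\qquad
|1-G_N(p)|\le(N+1)e^{-\kappa(N)\Re(1/p)}.
\end{equation}
The function $V$ has positive real part, and $V(r)/r\to1$ as
$r\to+\infty$. Its Herglotz representation gives $\Re V(s)\ge\Re s$.
Hence the argument $p(s)$ of $G_N$ in (\ref{HN}) satisfies
$\Re p\ge\Re P+T_Nd>0$, and (\ref{adm}) holds.

On the pass band, $\Re(1/V)=\pi/(2\O)$, that is, $|V-\O/\pi|=\O/\pi$. By
(\ref{lin}), we have there
\[
\left|\frac p{T_N}-\Bigl(\frac\O\pi+d\Bigr)\right|\le\frac\O\pi+d,
\qquad\hbox{and so}\qquad
\Re\frac1p\ge\frac\pi{2T_N(\O+\pi d)}.
\]
Now (\ref{up}) follows from (\ref{Gb}).

{\em Step 2: the construction for $N=1$.} The function
$\sqrt{s^2+\O^2}-s=\O^2/(\sqrt{s^2+\O^2}+s)$ has positive real part, so
(\ref{adm}) holds. On the pass band, $H_1=e^{-p}$, where $\Re p\ge0$ and
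\[
p=P(i\o)-iT\o+\frac T2\bigl(\sqrt{\O^2-\o^2}+i\o\bigr).
\]
Therefore $|1-H_1|\le|p|\le T(d+\O/2)$, which is (\ref{up}).

In the limit under consideration, $T_N/T\to1$ and $d/\O\to0$. So
(\ref{up}) gives the upper estimates of $E_N$ required for
(\ref{rate}). We now prove the lower ones.

{\em Step 3: optimality for $N>1$.} Suppose that, for some
$k>\kappa(N)$ and along some sequence of parameters, there are
admissible filters $H$ with error at most $\exp(-\pi k/(2\O T))$ on the
pass band. By (\ref{adm}) and (F1),
\[
|H(s/T)|\le Ne^{-\Re P(s/T)},\qquad
|1-H(s/T)|\le(N+1)\exp\left(-\frac k{\O T}\Re\arctan\frac{\O T}s\right).
\]
By (\ref{lin}), $P(s/T)\to s$, and clearly
$(\O T)^{-1}\arctan(\O T/s)\to1/s$. By Montel's theorem, a subsequence
of the functions $H(s/T)$ converges locally uniformly to a function $G$
with
\[
|G(s)|\le N|e^{-s}|,\qquad|1-G(s)|\le(N+1)|e^{-k/s}|.
\]
This $G$ satisfies (\ref{G}) and has norm at most $N$. Since
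$k>\kappa(N)$, this contradicts Lemma \ref{L2}.

{\em Step 4: optimality for $N=1$.} Here we adapt the composition
argument used to derive bandwidth bounds for passive systems
\cite{BLG}. Let $H$ be admissible, with error less than $\e$ on the pass
band. By (\ref{adm}), $|H|<1$ in $\C^+$, so $\e/(1-H)$ takes values in
$\C^+$. The function $\Re\arctan(\e/(1-H))$ is bounded, positive and
harmonic. Its boundary values on the pass band are at least $\pi/4$,
because $\Re\arctan u\ge\pi/4$ for $u\in\C^+$, $|u|\ge1$. Hence, for
$r>0$,
\[
\frac12\arctan\frac\O r\le\arctan\frac\e{1-H(r)}\le\frac\e{1-e^{-P(r)}}.
\]
Take $r=\sqrt{\O/T}$. Then $Tr=\O/r=\sqrt{\O T}\to0$ and
$r/\Delta\to0$, so $P(r)\sim Tr$ by (\ref{lin}). Thus
$\e\ge(\frac12-o(1))\O T$, and the theorem is proved. $\Box$

\medskip
The next corollary returns to properties (a)--(d).

\begin{corollary}\label{C2}
{\rm(i)} Let $w\ge0$ be measurable, with $w(\o)\to\infty$ as
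$\o\to\infty$ and $\int_1^\infty w(\o)\o^{-2}d\o<\infty$. Fix $N\ge1$.
Then (\ref{rate}) holds for every fixed $\O$ as $\Delta\to\infty$. The
filters (\ref{HN}) with $\O=T^{-1/2}$ and $\Delta\to\infty$ have
property (a).

{\rm(ii)} The filters (\ref{HN}) with the profiles
\[
w(\o)=\min\bigl(\mu\o,\ j\o/\log^2(e+\o)\bigr),\qquad\mu>0,\quad j=1,2,\ldots,
\]
form a family with properties (a)--(d). Each single filter of this
family satisfies (b) for all $\rho<1$ and (c) for all $\delta>1$.
\end{corollary}
{\em Proof.} As $\Delta\to\infty$, we have $T\to0$ and
$T\Delta\ge\frac2\pi\inf_{\o\ge\Delta}w(\o)\to\infty$. So Theorem
\ref{T2} applies both for fixed $\O$ and for $\O=T^{-1/2}\to\infty$.
Convergence of the outputs follows from $|H_N|\le N$ by dominated
convergence. This proves (i), and also (a) in (ii).

The claims on (b) and (c) follow from $|H_N(i\o)|\le e^{-w(|\o|)}$ for
$|\o|\ge\Delta$. For (d), take $N=1$, $\Delta=1/j$ and $\O=\Delta/2$.
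Then $|H_1(i\o)|=e^{-w(|\o|)}$ for $|\o|>1/j$, and $|H_1|\le1$
everywhere. As $j\to\infty$, these gains converge to $e^{-\mu|\o|}$ in
$L_2(\R)$, again by dominated convergence. $\Box$

\section{Illustrative examples}
{\em The standard low-pass specification.} Let $W=\e$ for $|\o|\le\O$
and for $|\o|\ge\Delta$, and let $W=N>\e$ in between. Put
\[
L=\log\frac N\e,\qquad\eta=\frac2\pi\arcsin\frac{\Delta-\O}{\Delta+\O}.
\]
Then
$\phi(r)=\log\frac1\e-\frac{2L}\pi(\arctan\frac\Delta r-\arctan\frac\O r)$.
Hence $\sigma=\sqrt{\O\Delta}$, $m=\log(1/\e)-\eta L$, and
$\lambda=\pi^{-1}L\sin\pi\eta$. Theorem \ref{T1} gives
\[
\gamma(W)=\frac{1+\vartheta}{\e^{1-\eta}N^\eta\sqrt{8L\sin\pi\eta}},
\qquad|\vartheta|\le\frac{100\pi}{L\sin\pi\eta}.
\]
For fixed band edges and $\e\to0$, this determines the smallest feasible
$N$ up to a factor tending to $1$.

{\em The damping of \cite{D11}.} Let $w(\o)=\mu\o^q$, $0<q<1$. Then
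$T=2\mu\Delta^{q-1}/(\pi(1-q))$. For fixed $\O$, $\mu$, $q$, $N>1$ and
for $\Delta\to\infty$,
\[
E_1\sim\frac{\mu\O}{\pi(1-q)\Delta^{1-q}},\qquad
\log\frac1{E_N}\sim\frac{\pi^2\kappa(N)(1-q)}{4\mu\O}\,\Delta^{1-q}.
\]
The filters $e^{-a(s+b)^{q'}}$ with $a,b>0$ and $0<q'<1$ have gain below
$1$. Whatever their parameters, those that provide this damping
therefore have an error of order at least $\Delta^{q-1}$. Any fixed
overshoot $N>1$ reduces the error to a stretched exponential in
$\Delta$.

{\em Combination of (a) and (d).} Suppose that the gain must not exceed
the non-causal reference gain $e^{-\mu|\o|}$ for
$\Delta\le|\o|\le\Lambda$, and must not exceed $1$ for $|\o|>\Lambda$.
Then $T=\frac{2\mu}\pi\log(\Lambda/\Delta)$. For fixed $N>1$, as
$T\O\to0$ and $T\Delta\to\infty$,
\[
E_1\sim\frac{\mu\O}\pi\log\frac\Lambda\Delta,\qquad
\log\frac1{E_N}\sim\frac{\pi^2\kappa(N)}{4\mu\O\log(\Lambda/\Delta)}.
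\]
In this regime, these formulas give the best accuracy that is compatible
with exponential damping on a given range of frequencies.

\section{Conclusion}
For the masks of Problem A, two numbers $m$ and $\lambda$ determine the
best performance of a causal smoothing filter up to absolute factors,
and they determine it asymptotically for large $\lambda$. With a fixed
peak gain and widely separated bands, the damping profile affects the
optimal rate only through its Paley--Wiener integral. Both theorems
carry over to discrete time by the substitution $s=(z-1)/(z+1)$, which
maps $|z|>1$ onto $\C^+$ and preserves the order of frequencies.

Some questions remain open. The constant $c$ produced by our proof of
(\ref{univ}) is too small for numerical use, and the best constants in
Theorem \ref{T1} are not known to us. For $N>1$, Theorem \ref{T2} gives
the exponent of the error but not the factor in front of the
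exponential. We have also not studied the order of rational filters
needed to approach these bounds.

\begin{thebibliography}{99}
\bibitem{BGLP} L. Baratchart, J. Grimm, J. Leblond, J.R. Partington.
Asymptotic estimates for interpolation and constrained approximation in
$H^2$ by diagonalization of Toeplitz operators, {\em Integral Equations
and Operator Theory} {\bf 45} (2003) 269--299.
\bibitem{BLP} L. Baratchart, J. Leblond, J.R. Partington. Hardy
approximation to $L^\infty$ functions on subsets of the circle,
{\em Constructive Approximation} {\bf 12} (1996) 423--435.
\bibitem{BLS} L. Baratchart, J. Leblond, F. Seyfert. Constrained
extremal problems in the Hardy space $H^2$ and Carleman's formulas,
arXiv:0911.1441.
\bibitem{BLG} A. Bernland, A. Luger, M. Gustafsson. Sum rules and
constraints on passive systems, {\em Journal of Physics A} {\bf 44}
(2011) 145205.
\bibitem{CGRT} I. Chalendar, S.R. Garcia, W.T. Ross, D. Timotin. An
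extremal problem for characteristic functions, arXiv:1307.2646.
\bibitem{D11} N. Dokuchaev. On sub-ideal causal smoothing filters,
{\em Signal Processing} {\bf 92} (2012); arXiv:1012.5883.
\bibitem{D14} N. Dokuchaev. Sub-ideal causal smoothing filters for real
sequences, arXiv:1411.7605.
\bibitem{D23} N. Dokuchaev. Near-ideal predictors and causal filters for
discrete time signals, arXiv:2302.14255.
\bibitem{Du} P. Duren. {\em Theory of $H^p$ Spaces}. Academic Press, New
York, 1970.
\bibitem{Du2} P. Duren. {\em Univalent Functions}. Springer, New York,
1983.
\bibitem{GH} Y. Grabovsky, N. Hovsepyan. Optimal error estimates for
analytic continuation in the upper half-plane, arXiv:1812.05715.
\bibitem{KN} M.G. Krein, P.Ya. Nudel'man. Approximation of functions in
$L_2(\o_1,\o_2)$ by transmission functions of linear systems with
minimal energy, {\em Problemy Peredachi Informatsii} {\bf 11} (1975).
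\bibitem{MSW} B. Macke, B. S\'egard, F. Wielonsky. Optimal superluminal
systems, arXiv:physics/0503055.
\bibitem{Ni} N.K. Nikol'skii. {\em Treatise on the Shift Operator}.
Springer, Berlin, 1986.
\bibitem{PW} R.E.A.C. Paley, N. Wiener. {\em Fourier Transforms in the
Complex Domain}. American Mathematical Society, 1934.
\bibitem{Sa} D. Sarason. Generalized interpolation in $H^\infty$,
{\em Transactions of the American Mathematical Society} {\bf 127} (1967)
179--203.
\bibitem{Sl} D. Slepian. Prolate spheroidal wave functions, Fourier
analysis and uncertainty IV, {\em Bell System Technical Journal}
{\bf 43} (1964) 3009--3057.
\bibitem{Te} N.M. Temme. The asymptotic expansion of the incomplete
gamma functions, {\em SIAM Journal on Mathematical Analysis} {\bf 10}
(1979) 757--766.
\bibitem{Tr} L.N. Trefethen. Near-circularity of the error curve in
complex Chebyshev approximation, {\em Journal of Approximation Theory}
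{\bf 31} (1981) 344--367.
\end{thebibliography}
\end{document}
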